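# Individualized Regression with an Unknown Attention Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention-based individualized regression reports a coefficient matrix and a map of internal relations for every subject. It does so from one scalar response per subject, using an attention rule chosen for convenience. We show that these reports are determined by the regression function even when the rule is an unknown, possibly discontinuous function of a whole row of scores. First, for noisy exchangeable patches, the prediction error of any fitted attention model bounds the error of its relation maps up to scale, with a sharp constant that does not depend on either rule. Second, under constant rank conditions, the individualized coefficients of bounded non-additive rules such as softmax are identified under every design with a positive density. Third, for Gaussian patches and polylogarithmic stable ranks, one polynomial-time estimator recovers the direction of the query-key matrix at the parametric rate for softmax, sparsemax, top-$m$ and other competitive rules, without being told which one holds.

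## 1 Introduction

Individualized models let regression coefficients change from one sample to the next. Since each sample contributes one equation, such coefficients are meaningful only under structural assumptions. Varying coefficient models tie them to an observed or estimated index [9, 7]. Yang, Cao and Feng [19] tie them instead to the relations among patches of the input, and show that the resulting Attention boosted Individualized Regression (AIR) is a form of self-attention; see also [16]. The fitted attention maps are then read as subject-specific relations among brain regions. The rule that converts scores into weights is assumed known, and their algorithm and theory take it to be the identity.

There are reasons to doubt this reading. Different attention maps can give nearly equal predictions [10, 18], and the attention weights of a long input cannot be recovered from the output on that input [4]. The guarantees of [19] do not settle the matter, because their restricted isometry condition fails on every design with patch dimension at least two (Remark 3.2). Moreover, a practitioner has no reason to know the true rule.

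Most existing theory fixes the rule. Parameter identifiability is studied for a given normalization in [8, 11]. Learning algorithms are known for linear attention [20] and for softmax attention, from random sequence-valued examples [5] or from queries [2]. Closest to our setting, Zucker et al. [23, 22] obtain minimax rates for attention-style interactions, and [23] proves a coercivity inequality by exchangeability. There the unknown activation acts on one score at a time, a response is observed for every token, and the estimator minimizes a nonconvex risk. In single-index models, it is classical that the index can be estimated without knowing the link [3, 12, 17].

This paper treats the rule as an unknown function of an entire row of scores, with only a scalar response observed. Theorem 5.2 shows that a model that predicts well must have nearly the true relation maps, however it was trained. Theorem 5.4 identifies the individualized coefficients. Theorem 5.6 gives a root-$n$ consistent, polynomial-time estimator of the query-key matrix that never estimates the rule. To our knowledge, no earlier result of these three kinds allows an unknown row-wise normalization.

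All three results use a feature of AIR: each patch position has its own readout vector. Exchanging two patches therefore isolates two rows of the attention map, and two rows inspect the remaining patches in only two directions.

## 2 Individualized regression with an unknown rule

Let $X\in\mathbb R^{p\times d}$ have rows $x_1,\dots,x_p$, the vectorized patches, with $p\ge3$. For $W\in\mathbb R^{d\times d}$, define queries $q_j=W^\top x_j$ and scores $s_{jk}=\langle q_j,x_k\rangle$. An *attention rule* is a pair of measurable functions $g,g_0$. It produces the attention map
$$
A_{jk}=g\big(x_j;\,s_{jk};\,\{s_{jl}\}_{l\ne j,k}\big)\quad(k\ne j),\qquad A_{jj}=g_0\big(x_j;\,\{s_{jl}\}_{l\ne j}\big),\tag{1}
$$
where braces denote multisets. The dependence on $x_j$ covers the self-score $s_{jj}$ as well as query-dependent gates and temperatures. Examples are linear and sigmoid attention, softmax, sparsemax, hardmax and top-$m$ selection. A matrix $W$ together with a rule is called a *head*.

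We observe independent copies of $(X,y)$ with
$$
y=f(X)+\varepsilon,\qquad f(X)=\langle X,\;C+A(X)^\top D\rangle,\qquad \mathbb E[\varepsilon\mid X]=0.\tag{2}
$$
The matrices $C,D\in\mathbb R^{p\times d}$ and the head are unknown. The individualized coefficient is $C+A(X)^\top D$. Writing $o_j=\sum_kA_{jk}x_k$, and $C_j,D_j$ for rows, we have
$$
f=\sum_j\big(\langle C_j,x_j\rangle+\langle D_j,o_j\rangle\big).
$$

The relations between distinct patches are described by the *relation map*
$$
R_{jk}=A_{jk}-\frac1{p-1}\sum_{l\ne k}A_{lk}\quad(j\ne k),\qquad R_{kk}=0.\tag{3}
$$
It records how much more patch $j$ attends to patch $k$ than an average patch does. A related split of attention into pairwise and unary terms appears in [21].

We write $D_\circ$ for $D$ with its mean row subtracted from every row. For a matrix $B$, $\operatorname{tail}_r(B)$ is its Frobenius distance to the matrices of rank at most $r$, and its stable rank is $\|B\|_F^2/\|B\|_{\rm op}^2$. As in [19], $\operatorname{dist}(V,W)$ is the sine of the angle between two matrices.

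## 3 Predictions and attention maps

We first describe two ways in which predictions fail to determine attention. They explain the form (1) and the rank conditions used later.

**Proposition 3.1.** *Let $X$ have independent standard Gaussian entries.*

*(I) If $p>d$ and $W$ is invertible, one can add to $A$ a permutation-equivariant function of the full score matrix $XWX^\top$ that changes $R$ and leaves $f$ unchanged.*

*(II) If $D$ has rank $H<d$, there is a linear head with readout $D$ whose predictions equal those of a sum of $H$ other linear heads. Its relation map is nonzero and is orthogonal in $L^2$ to each of theirs.*

*Proof.* For (I), add the projector onto the orthogonal complement of the range of $XWX^\top$. This range is almost surely the column space of $X$, so the projector annihilates $X$. This is the null space observed in [4].

For (II), write $D=\sum_{h\le H}c_he_h^\top$ with $e_1,\dots,e_H,b$ orthonormal, and take $W=e_1b^\top$ and $A=XWX^\top$. Then
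$$
\langle X,A^\top D\rangle=\sum_{h}(c_h^\top Xe_1)\,\langle Xb,Xe_h\rangle .
$$
The linear heads $W^h=e_1e_h^\top$ with readouts $D^h=c_hb^\top$ give the same sum. Reflecting all patches along $b$ negates $A$ and fixes each $A^h$, which proves orthogonality. □

**Remark 3.2.** The identity in (II) holds for every $X$. For $H=1$, it shows that the rank-two matrix $\operatorname{vec}(W)\operatorname{vec}(D)^\top-\operatorname{vec}(W^1)\operatorname{vec}(D^1)^\top$ lies in the kernel of the design operator of [19]. Hence the 2-RIP condition assumed there cannot hold when $d\ge2$.

The positive results start from one identity. If $X^{jl}$ is $X$ with patches $j$ and $l$ exchanged, then (1) gives
$$
f(X)-f(X^{jl})=\langle C_j-C_l,\,x_j-x_l\rangle+\langle D_j-D_l,\,o_j-o_l\rangle .\tag{4}
$$
Only rows $j$ and $l$ of $A$ remain. Whatever the rule, the right side is affine in the components of the other patches orthogonal to $q_j$ and $q_l$.

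## 4 Computation

Identity (4) yields an estimating equation for $W$ that does not involve the rule. Suppose the patches are independent and standard Gaussian. Let $m=\lfloor p/3\rfloor$. For each sample, draw uniformly at random a set $\mathcal M$ of $m$ disjoint ordered pairs of positions and a set $\mathcal J$ of $m$ further positions.

For $U\in\mathbb R^{p\times d}$ and $V\in\mathbb R^{d\times d}$, let $P_{jl}$ project onto the orthogonal complement of $V^\top x_j$ and $V^\top x_l$, and define
$$
\Phi(U,V)=\sum_{(j,l)\in\mathcal M}(x_j-x_l)(U_j-U_l)^\top P_{jl}\,S\,P_{jl},\qquad S=\frac1{\sqrt m}\sum_{k\in\mathcal J}(x_kx_k^\top-I).\tag{5}
$$
Each summand changes sign when its two patches are exchanged, so it correlates with $y$ only through (4). If $V$ is a nonzero multiple of $W$, the summand is a centered quadratic in exactly the components in which (4) is affine. Therefore $\mathbb E[y\,\Phi(U,V)]=0$ for every $U$ and every bounded rule.

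We initialize spectrally, as in [19]. For $V=0$, the map $U\mapsto\Phi(U,0)$ is a $d^2\times pd$ matrix $\mathcal Z$. From half of the sample we compute a robust estimate of $\mathbb E[y\mathcal Z]$. Its top right and left singular vectors, reshaped, are $U$ and $V_1$.

The initial estimate may be biased. We remove the bias by one pass of projected stochastic approximation [14] over the other half:
$$
V_{i+1}=\operatorname{Proj}_{\mathcal K}\Big(V_i+\frac{\eta}{i}\,y_i\,\Phi_i(U,V_i)\Big),\qquad \mathcal K=\{V:\langle V,V_1\rangle=1,\ \|V-V_1\|_F\le\rho\}.\tag{6}
$$
The last iterate is $\widehat W$. Algorithm 1 in Appendix A specifies the tuning.

## 5 Theoretical analysis

We begin with the relation maps, under a design that allows strong dependence among patches.

**Condition 5.1.** *(Noisy exchangeable patches)* $X=Z+\tau G$ with $\tau>0$, where the rows of $Z$ are exchangeable and $G$ is an independent standard Gaussian matrix.

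Nothing else is assumed about $Z$. The simulation design of [19], with two correlated blocks at random positions, satisfies the condition with $\tau=1/2$.

**Theorem 5.2.** *Assume Condition 5.1 and let $f$ follow (2). Consider any $H\ge0$ further heads, with arbitrary rules, attention maps $A^h$, relation maps $R^h$ and outputs $o_j^h$. The following bounds hold whenever their denominators are positive.*

*(a) If $f'=\langle X,C'+\sum_h(A^h)^\top D^h\rangle$, there are constants $\lambda_h$, depending only on $D,D^1,\dots,D^H$, such that*
$$
\mathbb E\Big\|R-\sum_h\lambda_hR^h\Big\|_F^2\le\frac{p\;\mathbb E(f-f')^2}{\tau^2\operatorname{tail}_{2(H+1)^2}(D_\circ)^2}.\tag{7}
$$

*(b) Let $f'=\sum_j\varphi_j(x_j,o_j^1,\dots,o_j^H)$ with arbitrary measurable $\varphi_j$. Put $a=(A_{1k}-A_{2k})_{k\ge3}$, and let $\Pi$ project onto the span of the $2H$ vectors $(A^h_{1k})_{k\ge3}$ and $(A^h_{2k})_{k\ge3}$. Then*
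$$
\mathbb E\|a-\Pi a\|^2\le\frac{2\,\mathbb E(f-f')^2}{\tau^2\operatorname{tail}_{2H+2}(D_\circ)^2}.\tag{8}
$$

For one fitted head, (7) gives the true relation map up to a single scale factor once $D_\circ$ has rank at least nine. No condition is placed on the query-key matrices or on the smoothness of the rules. Part (b) allows an arbitrary feed-forward network at each position.

The constant in (7) cannot be improved. Take standard Gaussian $X$, the linear rule, $C=0$, $f'=0$, $W=uu^\top$ for a unit vector $u$, and $D=D_\circ$ with $Du=0$. Then $\mathbb E\|R\|_F^2=p(p-2)$ and $\mathbb Ef^2=(p+2)\|D\|_F^2$. The ratio of the two sides tends to one as the stable rank of $D$ grows.

The rank requirement in (8) is sharp up to a constant factor. In Proposition 3.1(II), $D$ has rank $H$, and $a\ne\Pi a$ almost surely when $p>H+2$.

Exchanging the roles of the two models moves the rank condition to the fitted model, where it can be checked.

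**Corollary 5.3.** *Assume Condition 5.1 and (2), with $\mathbb E\varepsilon^2=\sigma^2<\infty$. Every fixed one-head model $\widehat f$ for which the denominator on the right is positive and finite satisfies*
$$
\min_\lambda\frac{\mathbb E\|\widehat R-\lambda R\|_F^2}{\mathbb E\|\widehat R\|_F^2}\le\frac{p\,\{\mathbb E(y-\widehat f)^2-\sigma^2\}}{\tau^2\operatorname{tail}_8(\widehat D_\circ)^2\;\mathbb E\|\widehat R\|_F^2}.
$$

Given lower bounds on $\tau$ and $\sigma$, validation error can thus certify a fitted relation map with no knowledge of the true rule or parameters.

We next consider the whole individualized coefficient. Call a rule *additive* if the mixed second differences of $A_{13}$ in any two distinct scores among $s_{12},\dots,s_{1p}$ vanish almost everywhere. A rule is not additive if $A_{13}$ depends on $s_{14}$ and tends to zero as $s_{13}\to-\infty$. This covers softmax, sparsemax and top-$m$ selection.

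**Theorem 5.4.** *Let $X$ have an almost everywhere positive density. Let $f$ follow (2) with a bounded, non-additive rule, $\operatorname{rank}W\ge3$ and $\operatorname{rank}D_\circ\ge9$. Suppose that $f'=\langle X,C'+A'^\top D'\rangle$ comes from a matrix $W'$ and any rule, and that $f'=f$ almost surely. Then there are constants $c,\lambda\ne0$ and $\alpha,\beta$ such that, almost surely,*
$$
W'=cW,\qquad D'=\lambda D,\qquad A=\lambda A'+\alpha I+\beta\mathbf 1\mathbf 1^\top,\qquad C'+A'^\top D'=C+A^\top D .
$$

Theorem 5.4 needs no exchangeability. All four constants are unavoidable, and none affects the individualized coefficient. However, $\alpha$ and $\beta$ move mass between the homogeneous and heterogeneous parts, so that split requires a convention.

For efficient estimation we ask that patches compete for attention. The condition is a form of the substitutes property in demand theory [1].

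**Condition 5.5.** *(Competitive rule)* Each row of $A$ is nonnegative with sum at most one. With $x_j$ fixed, raising one score $s_{jk}$, $k\ne j$, neither increases another entry of row $j$ nor decreases the row sum.

Softmax at every temperature, sparsemax, hardmax, top-$m$ selection and sigmoid weights divided by $p$ are competitive. We measure the strength of a rule by its *selectivity*
$$
\theta=\mathbb E\sum_{k\ge2}A_{1k}\zeta_k,\qquad \zeta_k=s_{1k}/\|q_1\|,
$$
the mean standardized score of the attended patches. For example, hardmax over the other patches has $\theta\sim\sqrt{2\log p}$, and uniform weight on their better half has $\theta\to\sqrt{2/\pi}$.

**Theorem 5.6.** *There is an absolute constant $K$ with the following property. Let $X$ be standard Gaussian, and let (2) hold with a competitive rule and $\theta>0$. Suppose we are given*
$$
\Lambda\ge\max(2,\log p,1/\theta),\qquad M\ge(\mathbb Ey^4)^{1/4},\qquad 0<L\le\|D_\circ\|_F,
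$$
*and put $\kappa=pM^2/L^2$. Assume that $W$ and $D_\circ$ have stable rank at least $\Lambda^K$. If $n\ge\Lambda^K\kappa\,(pd+d^2)\log(pd)$, then Algorithm 1 runs in time polynomial in $n,p,d$ and, with probability at least $0.99$,*
$$
\operatorname{dist}^2(\widehat W,W)\le\Lambda^K\kappa\,\frac{d^2}{n}.\tag{9}
$$

The factor $\kappa$ is an inverse signal-to-noise ratio, as in link-free bounds for single-index models [17]. Apart from $\kappa$, powers of $\Lambda$ and a logarithm, the sample size is the number of entries of $C,D,W$. The unknown function of $p-1$ scores contributes neither a bias nor a nonparametric rate.

By symmetry, a competitive rule gives weakly more weight to a higher score. Thus $\widehat W$ estimates every subject's ordering of related patches, up to one global sign. That sign is not identifiable in this class, as $\operatorname{sigmoid}(-s)=1-\operatorname{sigmoid}(s)$ shows.

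## 6 Discussion

For one attention layer with a readout that varies enough across positions, relation maps and individualized coefficients are properties of the regression function and do not depend on an assumed rule. Relation maps are also stable under prediction error, and the query-key matrix can be estimated efficiently.

Several questions remain open. The results do not cover a mean-pooled readout, for which $D_\circ=0$, or rules that use the norms of the keys. Theorem 5.2 needs exchangeable patches, which registered images generally lack. We do not know whether the rank $2(H+1)^2$ in (7) can be made linear in $H$. Finally, Theorem 5.6 estimates $W$ and not the rule, and we have not optimized $K$ or shown that the dependence on $\kappa$ is necessary.

# Appendix

## A Computation

Let $c_p=2m^{3/2}/(p-1)^2\asymp p^{-1/2}$. Let $\psi$ apply $x\mapsto\log(1+x+x^2/2)$ to the singular values of a matrix. Below, $C_1$ is a large and $c_1$ a small absolute constant, and $n$ is even.

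**Algorithm 1.** Input: $n$ samples and the bounds $\Lambda,M,L$.

1. Set $t=\log(400(pd+d^2))$, $v=C_1M\sqrt{pd+d^2}$, $\chi=\sqrt{4t/n}/v$, $\rho=c_1\Lambda^{-5}$ and $\eta=64\Lambda^4/(c_pL)$.
2. From the first half of the sample, compute $\widehat T=\frac2{n\chi}\sum_i\psi(\chi y_i\mathcal Z_i)$.
3. Let $U,V_1$ maximize $\langle V_1,\widehat TU\rangle$ subject to $\|U\|_F=\|V_1\|_F=1$.
4. Run (6) on the second half, indexed by $i=1,\dots,n/2$, and output $\widehat W=V_{n/2+1}$.

## B Proofs

### B.1 Useful lemmas

**Lemma B.1.** *Let $e_1,\dots,e_p$ be exchangeable random elements and let $\varphi_j$ be measurable real functions. Then*
$$
\mathbb E\Big(\sum_j\varphi_j(e_j)\Big)^2\ge\frac1{2p}\sum_{j<l}\mathbb E\big[(\varphi_j-\varphi_l)(e_1)-(\varphi_j-\varphi_l)(e_2)\big]^2 .
$$

*Proof.* Put $b_{jk}=\varphi_j(e_k)$. The sum has the law of $\sum_jb_{j\pi(j)}$ for an independent uniform permutation $\pi$. By Hoeffding's variance formula [15], its variance given $(b_{jk})$ is
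$$
\frac1{4p^2(p-1)}\sum_{j,l,k,k'}(b_{jk}-b_{jk'}-b_{lk}+b_{lk'})^2 .
$$
Take expectations. The $p(p-1)$ pairs $k\ne k'$ contribute equally. □

**Lemma B.2.** *In the setting of Theorem 5.2(a), let $Q$ project onto the span of the queries of patches 1 and 2 in all $H+1$ heads. Define $a_k=A_{1k}-A_{2k}$, and $a_k^h$ likewise. Put*
$$
\xi=(C-C')_\circ(x_1-x_2)+D_\circ(o_1-o_2)-\sum_hD^h_\circ(o_1^h-o_2^h),\qquad B_k=a_kD_\circ-\sum_ha_k^hD_\circ^h .
$$
*Then*
$$
\mathbb E(f-f')^2\ge\tfrac12\,\mathbb E\|\xi\|^2\ge\tfrac{\tau^2}2\,\mathbb E\sum_{k\ge3}\|B_k(I-Q)\|_F^2 .\tag{10}
$$

*Proof.* The elements $e_j=(x_j,o_j,o_j^1,\dots,o_j^H)$ are exchangeable. Lemma B.1 and the identity $\sum_{j<l}\langle B_j-B_l,u\rangle^2=p\|B_\circ u\|^2$, valid for the rows of any matrix $B$ with $p$ rows, give the first inequality.

Let $\gamma_k$ be the rows of $G$. Let $\mathcal G$ be generated by $Z,x_1,x_2$ and $(Q\gamma_k)_{k\ge3}$. By (1), rows 1 and 2 of every attention map are $\mathcal G$-measurable. Hence $\xi$ is a $\mathcal G$-measurable vector plus $\tau\sum_{k\ge3}B_k(I-Q)\gamma_k$. Given $\mathcal G$, the vectors $(I-Q)\gamma_k$ are independent $N(0,I-Q)$. The conditional variance gives the second inequality. □

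**Lemma B.3.** *Let $\mathcal V$ be a space of matrices of dimension at most $k$, and let $B_0\in\mathcal V$. There is a linear functional $\ell$ on $\mathcal V$ with $|\ell(B)|\le\operatorname{tail}_r(B)$ for all $B\in\mathcal V$ and $\ell(B_0)\ge\operatorname{tail}_{kr}(B_0)$.*

*Proof.* Let $\|B\|_\star$ be the infimum of $\sum_i\operatorname{tail}_r(B_i)$ over finite decompositions $B=\sum_iB_i$ in $\mathcal V$. This is a seminorm bounded by $\operatorname{tail}_r$.

Suppose the terms satisfy a nontrivial relation $\sum_ic_iB_i=0$. Scale it so that $\sum_ic_i\operatorname{tail}_r(B_i)\ge0$ and $\max_ic_i=1$. Replacing $B_i$ by $(1-c_i)B_i$ removes a term without raising the cost. So decompositions with at most $k$ terms suffice, and adding their best rank-$r$ approximations gives $\|B_0\|_\star\ge\operatorname{tail}_{kr}(B_0)$. The Hahn–Banach theorem provides $\ell$ with $|\ell|\le\|\cdot\|_\star$ and $\ell(B_0)=\|B_0\|_\star$. □

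**Lemma B.4.** *Let $S,T$ be linear maps with $\operatorname{rank}S\ge2$. If $Sx$ and $Tx$ are linearly dependent on a set of positive measure, then $T=cS$ for some $c$.*

*Proof.* The coordinate forms satisfy the polynomial identities $S_aT_b=S_bT_a$. Choose $S_a,S_b$ linearly independent. Then $S_a$ divides $T_a$, so $T_a=cS_a$. The identities now give $T=cS$. □

The remaining lemmas assume the setting of Theorem 5.6. Absorb the scale of $W$ into the rule, so that $\|W\|_F=1$. Put
$$
N=D_\circ/\|D_\circ\|_F,\qquad \delta=\max(\|W\|_{\rm op},\|N\|_{\rm op}),
$$
so that $p^{-1/2}\le\delta\le\Lambda^{-K/2}$. We write $u\lesssim v$ for $u\le\Lambda^cv$ with $c$ absolute and independent of $K$. The symbol $C_0$ denotes absolute constants, and $\|\cdot\|_k$ is the $L^k$ norm of a Euclidean or Frobenius length.

**Lemma B.5.** *Let $\hat q=q_1/\|q_1\|$. There are functions $\mu,\nu_0,\nu_1,\nu_2$ of $(x_1,x_2)$, each $\lesssim1$ in absolute value, such that for every $v$,*
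$$
(p-1)\,\mathbb E\big[\langle v,o_1\rangle(x_3x_3^\top-I)\mid x_1,x_2\big]=\mu\,(v\hat q^\top+\hat qv^\top)+\langle v,w\rangle\,\hat q\hat q^\top,\tag{11}
$$
*where $w=\nu_0\hat q+\nu_1x_1+\nu_2x_2$. Moreover, $\bar\mu=\mathbb E[\mu\mid x_1]$ satisfies*
$$
0\le\bar\mu\le\sqrt{2\log p},\qquad \mathbb E\bar\mu=\theta,\qquad \|\mu-\bar\mu\|_2\lesssim\delta .
$$

*Proof.* Write $\mathbb E'$ for expectation given $x_1,x_2$. For $k\ge3$, write $x_k=\zeta_k\hat q+z_k$. Conditionally, the $z_k$ are independent $N(0,I-\hat q\hat q^\top)$ and independent of the $\zeta_k$, hence of row 1 of $A$. Expanding both factors gives (11) with
$$
\mu=(p-1)\mathbb E'[A_{13}\zeta_3],\qquad \nu_i=(p-1)\mathbb E'[A_{1i}(\zeta_3^2-1)]\quad(i=1,2),
$$
$$
\nu_0=(p-1)\mathbb E'\Big[\sum_{k\ge3}A_{1k}\zeta_k(\zeta_3^2-1)\Big]-2\mu .
$$

Let $A^*$ be the row obtained by replacing $\zeta_3$ with an independent copy. Condition 5.5 gives
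$$
\sum_{k\ne3}|A_{1k}-A^*_{1k}|\le|A_{13}-A_{13}^*|.\tag{12}
$$
In each term with index $k\ne3$, we may replace $A_{1k}$ by $A_{1k}-A^*_{1k}$, because $A^*$ is independent of $\zeta_3$. All four functions are therefore bounded in absolute value by
$$
C_0p\,\mathbb E'[(A_{13}+A^*_{13})\,\Xi],\qquad \Xi=\big(1+\max_{k\ge3}|\zeta_k|\big)^3 .
$$
By symmetry $\mathbb E'A_{13}\le1/(p-2)$, and $0\le A_{13}\le1$. Hölder's inequality with exponent $\log p$ on $\Xi$ bounds the last display by $C_0(\log p)^{3/2}$.

Since $A_{13}$ is nondecreasing in $\zeta_3$, we have $\mu\ge0$. By symmetry, $\bar\mu=\mathbb E[\sum_{k\ge2}A_{1k}\zeta_k\mid x_1]$. This has mean $\theta$ and is at most $\mathbb E\max(0,\zeta_2,\dots,\zeta_p)\le\sqrt{2\log p}$.

Finally, $\mu=\frac{p-1}{p-2}\mathbb E'\sum_{k\ge3}A_{1k}\zeta_k$. Resampling $x_2$ and using (12) for patch 2 gives $\mathbb E|\mu-\bar\mu|\le C_0\mathbb E[A_{12}\Xi]\lesssim1/p$. Boundedness yields $\|\mu-\bar\mu\|_2\lesssim p^{-1/2}\le\delta$. □

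**Lemma B.6.** *Let $s=c_p\|D_\circ\|_F$, $\|U\|_F=1$ and $P=P_{12}$. For all $V,\Delta\in\mathbb R^{d\times d}$,*
$$
\Big|s^{-1}\big\langle\mathbb E[y\Phi(U,V)],\Delta\big\rangle-\langle U,N\rangle\,\mathbb E\big[\bar\mu\,\langle Pq_1,\Delta^\top x_1\rangle\big]\Big|\lesssim\delta\,\|Pq_1\|_4\,\|\Delta\|_F .\tag{13}
$$

*Proof.* Consider the term $T$ of (5) belonging to a pair $(j,l)$ and a position $k\in\mathcal J$. It changes sign when patches $j,l$ are exchanged, and it has mean zero given $x_j,x_l$. By (4),
$$
\mathbb E[yT]=\tfrac12\mathbb E[\langle D_j-D_l,o_j-o_l\rangle T]=\mathbb E[\langle D_j-D_l,o_j\rangle T].
$$
The average of $(U_j-U_l)(D_j-D_l)^\top$ over ordered pairs is $2U^\top D_\circ/(p-1)$. Put $\Gamma=U^\top N$ and $z=\Delta^\top(x_1-x_2)$. Summing the $m^2$ terms and applying (11) gives
$$
s^{-1}\langle\mathbb E[y\Phi],\Delta\rangle=\mathbb E\big[\mu\operatorname{tr}(P\Gamma)\,\hat q^\top Pz+\mu\,\hat q^\top P\Gamma Pz+(\hat q^\top P\Gamma w)(\hat q^\top Pz)\big].
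$$

We have $\|\Gamma\|_F\le\delta$ and $\operatorname{tr}\Gamma=\langle U,N\rangle$. Hence $|\operatorname{tr}(P\Gamma)-\langle U,N\rangle|\le2\delta$ and $\|\Gamma w\|_4\lesssim\delta$. Also $\|z\|_4\le C_0\|\Delta\|_F$. The expectation therefore equals $\langle U,N\rangle\,\mathbb E[\mu\,\hat q^\top Pz]$ up to an error $\lesssim\delta\|P\hat q\|_2\|\Delta\|_F$.

Write $r^2=\|q_1\|^2=\sum_i\sigma_i^2g_i^2$, with $g_i$ independent standard Gaussian, $\sum_i\sigma_i^2=1$ and $\sigma_i^2\le\delta^2\le1/8$. The weighted AM–GM inequality and Jensen's inequality give
$$
\mathbb Er^{-4}\le\prod_i\mathbb E|g_i|^{-4\sigma_i^2}\le\big(\mathbb E|g_1|^{-1/2}\big)^{8}.
$$
Also $\|r-1\|_4\le\|r^2-1\|_4\le C_0\delta$. It follows that $\|P\hat q\|_2\le C_0\|Pq_1\|_4$ and, by Lemma B.5, that $\|\mu/r-\bar\mu\|_2\lesssim\delta$.

We may thus replace $\mu\hat q$ by $\bar\mu q_1$ within the stated error. The remaining term involving $\Delta^\top x_2$ has mean zero, because $P$ is even in $x_2$. □

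**Lemma B.7.** *For every $V$, $\|\Phi(U,V)\|_4\le C_0d\,\|U\|_F$. Moreover, $\|\mathcal Z^\top\Delta\|_4\le C_0\sqrt{pd}\,\|\Delta\|_F$.*

*Proof.* Fix $\mathcal M$ and $\mathcal J$. For fixed $u$ we have $\mathbb E\|Su\|^2=(d+1)\|u\|^2$, so Gaussian hypercontractivity gives $\|Su\|_4\le C_0\sqrt d\,\|u\|$. Since $S$ is independent of the paired patches, the summand $T_{jl}$ of (5) satisfies $\|T_{jl}\|_4\le C_0d\,\|U_j-U_l\|$.

Exchanging the patches of one pair preserves the law of $X$ and changes only the sign of that summand. Khintchine's inequality gives $\|\Phi\|_4^2\le\sqrt3\sum\|T_{jl}\|_4^2$, which proves the first bound. The nonzero rows of $\mathcal Z^\top\Delta$ are $\pm S\Delta^\top(x_j-x_l)$. Each has $L^4$ norm at most $C_0\sqrt d\,\|\Delta\|_F$, which proves the second. □

### B.2 Proof of Theorem 5.2 and Corollary 5.3

For (a), put $r=2(H+1)$. Since $Q$ has rank at most $r$, we have $\|B_k(I-Q)\|_F\ge\operatorname{tail}_r(B_k)$. Apply Lemma B.3 to the span of $D_\circ,D_\circ^1,\dots,D_\circ^H$ with $B_0=D_\circ$, and set $\lambda_h=\ell(D^h_\circ)/\ell(D_\circ)$. Then
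$$
\operatorname{tail}_r(B_k)\ge|\ell(B_k)|\ge\operatorname{tail}_{2(H+1)^2}(D_\circ)\,\Big|a_k-\sum_h\lambda_ha_k^h\Big|.
$$
By (3),
$$
\|R\|_F^2=\frac1{p-1}\sum_{j<l}\sum_{k\ne j,l}(A_{jk}-A_{lk})^2,
$$
so exchangeability gives $\mathbb E\|R\|_F^2=\frac p2\mathbb E\|a\|^2$. The same identity holds for $A-\sum_h\lambda_hA^h$. Substitution in (10) proves (7).

For (b), apply Lemma B.1 to $f-f'$. Keep $Q$ and $\mathcal G$ from Lemma B.2, and let $Y$ have rows $(I-Q)\gamma_k$, $k\ge3$. Given $\mathcal G$ and $\Pi Y$, all $o_1^h,o_2^h$ are known, and so is the contribution of $f'$ to each term of Lemma B.1.

Given $\mathcal G$, the matrix $(I-\Pi)Y$ is independent of $\Pi Y$. The conditional variance of $\langle D_j-D_l,o_1-o_2\rangle$ is therefore
$$
\tau^2\|a-\Pi a\|^2\,\|(I-Q)(D_j-D_l)\|^2 .
$$
Summing over $j<l$ gives $\mathbb E(f-f')^2\ge\frac{\tau^2}2\mathbb E\big[\|a-\Pi a\|^2\|D_\circ(I-Q)\|_F^2\big]$, which implies (8).

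Corollary 5.3 is (7) with $H=1$ and $\widehat f$ in the role of $f$, since $\mathbb E(y-\widehat f)^2=\mathbb E(f-\widehat f)^2+\sigma^2$. □

### B.3 Proof of Theorem 5.4

The equality $f=f'$ holds Lebesgue almost everywhere, so we may take $X$ standard Gaussian. We use the following observation repeatedly.

(∗) If a quantity is invariant under exchanging patches 2 and 4 and is almost surely a function of $(x_1,x_2)$, then it is almost surely a function of $x_1$. Indeed, it is also a function of $(x_1,x_4)$, and the patches are independent.

**Step 1: the query-key matrix.** By (7), there is a $\lambda$ with
$$
A_{13}-A_{23}=\lambda(A'_{13}-A'_{23})\quad\text{almost surely}.\tag{14}
$$
Fix $x_1,x_2$, and let $Y$ collect the other patches. The four terms in (14) are functions of $Yq_1$, $Yq_2$, $Yq_1'$ and $Yq_2'$, respectively. Write $A_{13}=F(Yq_1)$. We use the classical differencing argument for ridge functions [6].

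Suppose $q_1$ is not a multiple of any of $q_2,q_1',q_2'$. For each of these three vectors, choose $u$ orthogonal to it with $\langle u,q_1\rangle=1$. For $t\in\mathbb R^{p-2}$, differencing along $Y\mapsto Y+tu^\top$ removes the corresponding term. After all three operations, the third difference of $F$ with step $t$ vanishes almost everywhere. So for almost every $s$, the sequence $k\mapsto F(s+kt)$ is a bounded polynomial, hence constant. As $t$ is arbitrary, $F$ is almost everywhere constant.

If this happened for almost all $(x_1,x_2)$, then (∗) would make $A_{13}$ a function of $x_1$, and the rule would be additive. Since $\operatorname{rank}W\ge2$, the vector $q_1$ is almost surely not a multiple of $q_2$ or $q_2'$. It is therefore a multiple of $q_1'$ with positive probability. Lemma B.4 gives $W'=cW$, and $c\ne0$.

**Step 2: the off-diagonal entries.** By (14), $A_{13}-\lambda A'_{13}=A_{23}-\lambda A'_{23}$. Given $x_1,x_2$, the two sides are functions of $Yq_1$ and $Yq_2$, which have a positive joint density. So neither side depends on $Y$. By (∗), the left side is a function of $x_1$, and symmetrically the right side is a function of $x_2$. Both therefore equal a constant $\beta$.

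Since $A_{13}$ is not constant, $\lambda\ne0$. The same argument with $\lambda=0$ shows that $a_3\ne0$ with positive probability.

For any $E=\alpha I+\beta\mathbf 1\mathbf 1^\top$, the substitution
$$
(A',D',C')\mapsto(\lambda A'+E,\ D'/\lambda,\ C'-ED'/\lambda)\tag{15}
$$
preserves the form (1) and the individualized coefficient. We may thus assume that $A-A'=\operatorname{diag}(b_1,\dots,b_p)$.

**Step 3: the centered readout and the diagonal.** Now (10) gives $a_3(D_\circ-D'_\circ)(I-Q)=0$, where $Q$ projects onto $\operatorname{span}(q_1,q_2)$. As $\operatorname{rank}W\ge3$, a fixed nonzero vector lies in this span with probability zero. Hence $D_\circ=D_\circ'$.

With $\Gamma=(C-C')_\circ$, the equation $\xi=0$ from (10) becomes
$$
\Gamma x_1+b_1D_\circ x_1=\Gamma x_2+b_2D_\circ x_2 .
$$
The vectors $D_\circ x_1$ and $D_\circ x_2$ are almost surely linearly independent, so $b_1$ is a function of $(x_1,x_2)$. By (∗), $b_1=b(x_1)$. Both sides therefore equal a constant vector $v$, and $(\Gamma x-v)\wedge D_\circ x=0$ identically.

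The terms of degree one give $v=0$. The terms of degree two and Lemma B.4 give $\Gamma=-\alpha D_\circ$, so $b\equiv\alpha$. After another substitution of type (15), we have
$$
A'=A,\qquad D-D'=\mathbf 1e^\top,\qquad C-C'=\mathbf 1e_0^\top
$$
for some vectors $e,e_0$.

**Step 4: the mean readout.** It remains to show that
$$
\sum_j\langle e,o_j\rangle+\sum_j\langle e_0,x_j\rangle=0\quad\text{almost everywhere}\tag{16}
$$
forces $e=0$, and hence $e_0=0$.

Suppose $e\ne0$. Fix a typical $x_1$, put $\hat q=q_1/\|q_1\|$, and let $u\ne0$ be the component of $e$ orthogonal to $\hat q$. For fixed $\zeta\in\mathbb R^{p-1}$ and $T>0$, put $x_k=\zeta_k\hat q+Tz_k$ for $k\ge2$, with $z_k$ independent $N(0,I-\hat q\hat q^\top)$.

Multiply (16) by $\langle u,z_3\rangle/T$ and take expectations. Row 1 of $A$ does not depend on $z$, and $A$ is bounded. So for almost every $\zeta$,
$$
\|u\|^2A_{13}(x_1,\zeta)+\langle e_0,u\rangle+\sum_{j\ge2}I_j^T(\zeta)=O(1/T),\qquad I_j^T=\mathbb E\sum_{k\ge2}A_{jk}\langle e,z_k\rangle\langle u,z_3\rangle .\tag{17}
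$$

We claim that for $l\ne j$, changing $\zeta_l$ by a fixed $t$ changes $I_j^T$ by $o(1)$ as $T\to\infty$. Condition on $z_j$. Row $j$ sees $x_l$ only through $\langle q_j,x_l\rangle$. For this row, the change is thus equivalent to translating $z_l$ by
$$
\frac{t\,\langle q_j,\hat q\rangle}{T\,\|q_j^\perp\|^2}\,q_j^\perp,
$$
where $q_j^\perp$ is the component of $q_j$ orthogonal to $\hat q$. We have $q_j/T\to W^\top z_j$, which is almost surely not parallel to $\hat q$ because $\operatorname{rank}W\ge3$. The translation therefore tends to zero.

Translation is continuous in $L^1$ for a polynomial times a Gaussian density, and $A$ is bounded. So the conditional change tends to zero. It is bounded by a constant multiple of $1+\|z_j\|^2$, and dominated convergence proves the claim.

Now take a mixed second difference of (17) in two distinct coordinates. For each $j$, at least one of the two coordinates differs from $j$, so the mixed difference of $I_j^T$ tends to zero. Hence the mixed differences of $A_{13}$ vanish almost everywhere, contradicting non-additivity. Undoing the substitutions (15) gives the theorem. □

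### B.4 Proof of Theorem 5.6

**Initialization.** For $V=0$ we have $P=I$, and
$$
\mathbb E[\bar\mu\,\langle q_1,\Delta^\top x_1\rangle]=\theta\langle W,\Delta\rangle+\operatorname{Cov}(\bar\mu,\ x_1^\top W\Delta^\top x_1).
$$
The covariance is $\lesssim\|W\Delta^\top\|_F\le\delta\|\Delta\|_F$ in absolute value. Put $T_0=s\theta\operatorname{vec}(W)\operatorname{vec}(N)^\top$. Lemma B.6 gives $\|\mathbb E[y\mathcal Z]-T_0\|_{\rm op}\lesssim s\delta$.

We use the following bound from [13, Section 3]. Let $Y_1,\dots,Y_k$ be independent copies of a $d_1\times d_2$ matrix $Y$ with $\|\mathbb EYY^\top\|_{\rm op},\|\mathbb EY^\top Y\|_{\rm op}\le v^2$, and let $\chi=\sqrt{2t/k}/v$. Then, with probability at least $1-2(d_1+d_2)e^{-t}$,
$$
\Big\|\frac1{k\chi}\sum_i\psi(\chi Y_i)-\mathbb EY\Big\|_{\rm op}\le v\sqrt{2t/k}.
$$
By Lemma B.7 and the Cauchy–Schwarz inequality, this applies to $Y=y\mathcal Z$ with the $v$ of Algorithm 1. For $K$ large enough, the assumptions on $\delta$ and $n$ give
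$$
\|\widehat T-T_0\|_{\rm op}\le s\theta\rho^2/8
$$
with probability at least $0.995$. Condition on a first half of the sample for which this holds.

Put $\omega=\langle W,V_1\rangle$. Maximality of $(U,V_1)$ gives $\omega\langle U,N\rangle\ge1-\rho^2/4$. The matrix $W_*=W/\omega$ satisfies $\langle W_*,V_1\rangle=1$ and $\|W_*-V_1\|_F^2=\omega^{-2}-1\le\rho^2$. Hence $W_*\in\mathcal K$.

**Drift.** Let $V\in\mathcal K$ and $\Delta=W_*-V$. Since $PV^\top x_1=0$, we have $Pq_1=\omega P\Delta^\top x_1$. The error in (13) is therefore quadratic in $\Delta$, and for an absolute $c$,
$$
s^{-1}\langle\mathbb E[y\Phi(U,V)],\Delta\rangle\ge\tfrac34\,\mathbb E\big[\bar\mu\,\|P\Delta^\top x_1\|^2\big]-\Lambda^c\delta\|\Delta\|_F^2 .\tag{18}
$$

For a unit vector $u$ and $b>0$, we have $\mathbb P(|\langle u,x_1\rangle|\le b)\le b$. Lemma B.5 then gives $\mathbb E[\bar\mu\langle u,x_1\rangle^2]\ge b^2(\theta-b\sqrt{2\log p})$. Taking $b=\theta/(2\sqrt{2\log p})$ and summing over the columns of $\Delta$ yields
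$$
\mathbb E\big[\bar\mu\,\|\Delta^\top x_1\|^2\big]\ge\frac{\|\Delta\|_F^2}{16\Lambda^4}.\tag{19}
$$

It remains to bound the part removed by $P$. For large $K$ we have $\delta\le\rho$, so
$$
1\le\|V\|_F^2\le2,\qquad \|V\|_{\rm op}\le2\delta+2\rho\le4\rho,\qquad |\langle\Delta,V\rangle|=|\langle\Delta,V-V_1\rangle|\le\rho\|\Delta\|_F .
$$
The Gram matrix of $V^\top x_1,V^\top x_2$ has mean $\|V\|_F^2I$, and its entries have variance at most $2\|V^\top V\|_F^2\le C_0\rho^2$. Its smallest eigenvalue is therefore at least $1/2$ outside an event of probability $C_0\rho^2$. In that case,
$$
\|(I-P)\Delta^\top x_1\|^2\le2\sum_{i=1,2}\langle\Delta^\top x_1,V^\top x_i\rangle^2 .
$$
Each term of the sum has mean at most $\langle\Delta,V\rangle^2+2\|\Delta V^\top\|_F^2\le C_0\rho^2\|\Delta\|_F^2$. Using the Cauchy–Schwarz inequality on the exceptional event, we obtain
$$
\mathbb E\big[\bar\mu\,\|(I-P)\Delta^\top x_1\|^2\big]\le C_0\sqrt\Lambda\,\rho\,\|\Delta\|_F^2 .
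$$
Choose $c_1$ small and then $K$ large. Together with (18), (19) and $s\ge c_pL$, this gives
$$
\langle\mathbb E[y\Phi(U,V)],\,W_*-V\rangle\ge\frac{s}{64\Lambda^4}\|W_*-V\|_F^2\ge\eta^{-1}\|W_*-V\|_F^2\qquad(V\in\mathcal K).
$$

**Recursion.** By Lemma B.7, $\mathbb E\|y\Phi(U,V)\|_F^2\le J:=C_0M^2d^2$ for all $V$. Projection onto the convex set $\mathcal K$ does not increase the distance to $W_*$. Hence $e_i=\mathbb E\|V_i-W_*\|_F^2$ satisfies
$$
e_{i+1}\le(1-2/i)\,e_i+\eta^2J/i^2 .
$$
By induction, $e_{i+1}\le\eta^2J/i$. Since $\|W_*\|_F\ge1$, it follows that
$$
\mathbb E\operatorname{dist}^2(\widehat W,W)\le2\eta^2J/n\le C_0\Lambda^8\kappa\,d^2/n .
$$
Markov's inequality gives (9) with conditional probability at least $0.995$, which completes the proof. □
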